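\documentclass[authoryear]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algpseudocode,algorithm}
\algnewcommand\Input{\item[\textbf{Input:}]}
\algnewcommand\Output{\item[\textbf{Output:}]}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Kb}{\overline{\mathbb{K}}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{frontmatter}
\title{Deterministic Algorithm for Calculating the Minimal Annihilating
Polynomials of Sparse Matrices in Characteristic Zero with Nearly
Quadratic Arithmetic Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

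\begin{abstract}
A deterministic method is given for calculating the minimal annihilating
polynomials of all the unit vectors for an $n\times n$ matrix with $m$
nonzero entries over a field of characteristic zero. It takes
$\Ot((n+m)^2)$ arithmetic operations, which is nearly optimal for
$m=\Ot(n)$, and it also yields the minimal polynomial, the characteristic
polynomial, the determinant and the rank. For such matrices, the cost of
Wiedemann's randomized method is thus attained, up to logarithmic factors,
without randomness. Operations are counted at unit cost: the method generates
very large integer constants, and no bound on bit complexity is claimed. With
small random integers in place of the constants, it needs only products of
the matrix and its transpose with vectors, and it errs with probability at
most $n^{-n}$. The method rests on subspace designs, on a tower of dilations
of the matrix, and on correcting all pseudo annihilating polynomials at once.
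\end{abstract}
\end{frontmatter}

\section{Introduction}

Many large matrices in exact linear algebra are sparse, and they are best
handled through their products with vectors. If an $n\times n$ matrix has
$\Ot(n)$ nonzero entries, where $\Ot$ hides logarithmic factors, then its
determinant, minimal polynomial and rank are obtained in this way with
$\Ot(n^2)$ arithmetic operations \citep{wie,ks}. These algorithms are
randomized, and for the last two quantities the answer is only probably
correct.

With eigenproblems in view, \citet{tot} calculate finer information: the
minimal annihilating polynomials of all $n$ unit vectors. Given the factored
characteristic polynomial, they obtain a divisor of each, called a pseudo
annihilating polynomial, from one random row vector. They then verify and
correct the divisors one by one. This second stage can take about $n^2$
matrix-vector products, hence cubic time even for a sparse matrix. Certainty
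has been expensive in related problems too. The rank can be certified cheaply
over real fields \citep{ssv}, but \citet{egg} note that no certificate within
Wiedemann's cost is known in general. Their Las Vegas algorithm takes
$O(n^{2.28})$ operations, and the improvement by \citet{ck} is still
superquadratic. Calculating the characteristic polynomial within Wiedemann's
resources, even with a chance of error, is Open Problem~3 of \citet{kal}; the
algorithms of \citet{vil} and \citet{dps} use about $n^{3/2}$ products. The
best published deterministic bounds that we know for these problems come from
dense methods and are $\Ot(n^\omega)$, where $\omega$ is the exponent of matrix
multiplication \citep{sto01,np}.

We show in this paper that, in characteristic zero and in the arithmetic cost
model, all of these quantities can be calculated \emph{deterministically} with
$\Ot(n^2)$ operations for matrices with $\Ot(n)$ nonzero entries
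(Theorem~\ref{thm:main}). More generally, $\Ot((n+m)^2)$ operations suffice
when the matrix is given by a linear straight-line program of $m$ steps.
Neither the characteristic polynomial nor any factorization is needed as
input, and fast matrix multiplication is not used. The algorithm generates
integers of doubly exponential magnitude, so the theorem does not bound bit
complexity. With small random integers instead, the same algorithm works for
black box matrices, using products on both sides, and fails with probability at
most $n^{-n}$ (Theorem~\ref{thm:random}).

Replacing random choices by rapidly growing integers is a known technique
\citep{hs,bcss,koi}. It needs the bad choices to have codimension larger than
the number of input parameters. A Wiedemann trial fails in codimension one, so
the technique would call for about $n$ trials and cubic time. Our main task is
to reach codimension above $n$ at the cost of polylogarithmically many trials.
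Three ideas are used. First, fast matrices built from the subspace designs of
\citet{gk} make a block Krylov calculation correct up to a defect of dimension
about $\sqrt n$, except in large codimension. Second, we embed the matrix in
larger ones that reproduce its low powers but have fewer repeated invariant
factors. This combines power dilations, familiar in operator theory, with the
low rank perturbations of \citet{vil}, and gives a compact representation of
every polynomial in the matrix. Third, this representation lets us locate the
defect exactly. In particular, it lets us carry out the correction stage of
\citet{tot} for all unit vectors together. The structured block projections
follow the idea of \citet{egg}.

Section~\ref{sec:map} fixes notation and states the results that we cite.
Section~\ref{sec:seed} studies the fast matrices. Section~\ref{sec:dil}
introduces the dilations and the representation. Section~\ref{sec:unit}
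calculates the annihilating polynomials and the other invariants, and
Section~\ref{sec:det} removes the randomness.

\section{The minimal annihilating polynomials}
\label{sec:map}

Let $\K$ be a field of characteristic zero with algebraic closure $\Kb$, and
let $A\in\K^{n\times n}$, $n\ge2$. The $j$-th \emph{unit minimal annihilating
polynomial} $\pi_{A,j}$ is the monic $f\in\K[\lambda]$ of least degree with
$f(A)e_j=0$. The least common multiple of these is the minimal polynomial
$\pi_A$. The characteristic polynomial is denoted by $\chi_A$.

A square matrix makes the column vectors and the row vectors into mutually
dual $\K[\lambda]$-modules. For a finite-dimensional module $M$, or a matrix,
let $\sigma_1(M),\sigma_2(M),\dots$ be the invariant factors, ordered so that
$\sigma_{i+1}\mid\sigma_i$ and continued by ones. Thus
$\deg\sigma_i\le(\dim M)/i$. For $\alpha\in\Kb$ and $a\ge1$, let
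$\nu_{\alpha,a}(M)$ be the number of $i$ with
$(\lambda-\alpha)^a\mid\sigma_i(M)$. These numbers are preserved by duality,
and they do not increase on passing to a submodule or a quotient. Since their
sum is $\dim M$, passing to a submodule of codimension $c$ lowers each by at
most $c$.

We count additions, subtractions, multiplications, divisions and zero tests in
$\K$. A \emph{product} is a multiplication of $A$ by a column or row vector.
Let $t$ be the least power of two with $t^2\ge64n\log_2(2n)$, and put
\[
T=128t^2,\qquad g=8t.
\]
A \emph{sweep} means $O(t)$ products and $\Ot(t^3)$ further operations. Thus
$O(t)$ sweeps amount to $O(n\log n)$ products and $\Ot(n^2)$ operations.

We use the following facts. All algorithms in the list are deterministic.
\begin{enumerate}
\item[(F1)] Multiplication, division and extended gcd of polynomials, and
multiplication of a vector by a Hankel or Vandermonde matrix or its transpose,
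take quasi-linear time \citep{gg,bcs}.
\item[(F2)] Let $H=\sum_{a\ge0}H_a\lambda^{-a-1}$ be a $b\times b$ matrix.
Suppose that $HP$ and $P'H$ are polynomial for some monic matrix polynomials
$P,P'$ of degree $e$. From $H_0,\dots,H_{2e}$ one calculates, with $\Ot(b^3e)$
operations, bases of degree at most $e$ of the module of polynomial columns $p$
with $Hp$ polynomial and of the module of polynomial rows $q$ with $qH$
polynomial \citep{gjv,jv}.
\item[(F3)] A nonsingular $b\times b$ polynomial matrix of degree at most $e$
is inverted with $\Ot(b^3e)$ operations \citep{zls}.
\item[(F4)] Define the degree of an algebraic set as the sum of the degrees of
its components. Any family of polynomials of degree at most $\Delta$ in $k$
variables defines a set of degree at most $\Delta^k$. Taking the closure of a
linear projection does not increase the degree. A set of degree $\delta$ and
dimension at most $r$ has at most $\delta|\Sigma|^r$ points in a grid $\Sigma^k$
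\citep{hei,hs}.
\end{enumerate}

For a submodule $\cW$ of the row vectors, let $\pi_j^{\cW}$ be the monic
generator of the ideal $\{f:\cW f(A)e_j=0\}$. It divides $\pi_{A,j}$. By analogy
with \citet{tot}, we call it a \emph{pseudo annihilating polynomial}.

\begin{prop}\label{prop:pseudo}
Suppose that $\cW$ is given by $O(t)$ generators $y$, each with a known monic
$f_y$ such that $yf_y(A)=0$, and that $\sum_y\deg f_y=O(t^2)$. Then
$\pi_1^{\cW},\dots,\pi_n^{\cW}$ are calculated in $O(t)$ sweeps.
\end{prop}
\begin{proof}
The row $f_y(\lambda)y(\lambda I-A)^{-1}$ is polynomial, and Horner's rule gives
its coefficients with $\deg f_y$ products. Now $\pi_j^{\cW}$ is the least common
denominator of the fractions $y(\lambda I-A)^{-1}e_j$. A balanced tree of least
common multiples finds it with $\Ot(t^2)$ operations for each $j$.
\end{proof}

\section{Seeded matrices for calculating with few exceptions}
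\label{sec:seed}

Our algorithms read a \emph{seed}, which is a sequence of \emph{blocks}
$\theta\in\K^{T+t^2}$. We regard a block as a linear form on the polynomials in
$x$ of degree less than $T+t^2$.

\begin{defn}
For $N\le t^2$ and $k\le7t^2$, let $U(\theta)$ be the $N\times k$ matrix with
$(j,i)$ entry $\theta\bigl(x^{j-1}(x-i)^T\bigr)$, and let $u_i(\theta)$ be its
$i$-th column. A \emph{seeded matrix} is $U(\theta)$ or its transpose, for a
block $\theta$ not used before.

A set of blocks is \emph{thin} if it lies in an algebraic subset of
$\Kb^{T+t^2}$ of codimension at least $t^2$ and degree $n^{O(t^2)}$. A statement
holds \emph{off thin sets} if it holds whenever each block avoids a certain thin
set, which depends only on $A$ and the earlier blocks.
\end{defn}

All implied constants are absolute. A union of $n^{O(t^2)}$ thin sets is thin.
By the binomial theorem, $U(\theta)$ is a product of a Hankel, a diagonal and a
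Vandermonde matrix. It is therefore multiplied by a vector, on either side, with
$\Ot(t^2)$ operations.

The first lemma is the Wronskian argument of \citet{gk}.

\begin{lem}\label{lem:design}
Let $W_1,\dots,W_k\subset\Kb^N$ be subspaces with $\sum_i\dim W_i\le T/2$, and
let $\Lambda$ be a subspace of $\bigoplus_iW_i$. The linear forms
$\eta\mapsto\sum_iw_i^{\top}u_i(\eta)$, for $(w_i)\in\Lambda$, span a space of
dimension at least $\dim\Lambda-t^2$.
\end{lem}
\begin{proof}
Identify $\Kb^N$ with the polynomials of degree less than $N$. The form is then
the evaluation of $\eta$ at $\sum_i(x-i)^Tw_i$. Let $d=\sum_i\dim W_i$, and let
$\kappa$ be the dimension of $\sum_i(x-i)^TW_i$. It suffices to show
$d-\kappa\le N$.

The Wronskian of this sum is nonzero. A basis with distinct degrees shows that
its degree is at most $\kappa(T+N-\kappa)$. A basis extending one of
$(x-i)^TW_i$ shows that it vanishes at $i$ with multiplicity at least
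$(T-\kappa)\dim W_i$. Hence $(d-\kappa)(T-\kappa)\le\kappa N$. The claim follows
from $\kappa\le T/2$.
\end{proof}

Next we turn the classical description of tangent spaces of determinantal
varieties into a test for thinness.

\begin{lem}\label{lem:tangent}
Let $\Phi(\theta,z)$ be a matrix of polynomials in a block $\theta$ and in
$z\in\Kb^r$, with size and degree $n^{O(1)}$ and $r=O(t^2)$. At a point
$(\theta,z)$, consider the forms
\[
\eta\mapsto y\,(\partial_\eta\Phi)\,x\qquad(y\Phi=0,\ \Phi x=0),
\]
where $\partial_\eta$ differentiates $\theta$ in the direction $\eta$. The set of
$\theta$ for which, for some $z$, these forms span a space of dimension at least
$t^2+r$ is thin.
\end{lem}
\begin{proof}
Let $\rho$ be the rank of $\Phi$ at such a point, and let $Z_\rho$ be the zero set
of the minors of size $\rho+1$. Change bases so that the value of $\Phi$ at the
point is $\operatorname{diag}(I_\rho,0)$. The forms $y\,(d\Phi)\,x$ are then
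linear combinations of differentials of the minors. So every component of
$Z_\rho$ through the point has codimension at least $t^2+r$, and its projection
to the $\theta$-space has codimension at least $t^2$. The degree bound follows
from (F4), on summing over $\rho$.
\end{proof}

Part (b) of the following lemma is a rank condensing property, in the
terminology of \citet{fg}.

\begin{lem}\label{lem:rect}
Let $16t\le k\le t^2$.
\begin{enumerate}
\item[(a)] If $W\subset\Kb^N$ and $Q\subset\Kb^k$ have dimension at least $k/8$,
the forms $\eta\mapsto w^{\top}U(\eta)q$, for $w\in W$ and $q\in Q$, span a space
of dimension at least $2t^2$.
\item[(b)] Fix $F\subset\Kb^N$ of dimension at most $k$. Off thin sets, a seeded
$k\times N$ matrix $V$ satisfies $\dim(F\cap\ker V)\le k/8$.
\end{enumerate}
\end{lem}
\begin{proof}
For (a), take $W_0\subset W$ of dimension $\lceil24t^2/k\rceil\le2t\le k/8$.
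Apply Lemma~\ref{lem:design} with all $W_i=W_0$ and $\Lambda=Q\otimes W_0$. Here
$k\dim W_0\le25t^2$ and $\dim\Lambda\ge3t^2$. If (b) fails, then both the kernel
and the left kernel of $V|_F$ have dimension above $k/8$. Apply (a) and
Lemma~\ref{lem:tangent} to $\Phi=V|_F$.
\end{proof}

\begin{lem}\label{lem:krylov}
Fix a module $M$ with at most $11t$ generators and a linear surjection
$\phi:\K^N\to M$. Let $U$ be seeded with $b=16t$ columns $u_i$. Off thin sets, the
elements $\lambda^a\phi(u_i)$, $a<2t$, span a subspace of codimension less than
$t$.
\end{lem}
\begin{proof}
Work over $\Kb$. Let $\Phi(\theta)$ have these elements as columns, and suppose
that its left kernel $W\subset M^*$ has dimension at least $t$. The kernel of
$\Phi$ consists of the relations $p\in\Kb[\lambda]^b$,
$\sum_ip_i\phi(u_i)=0$, of degree less than $2t$. Such a relation and a $w\in W$
give the form $\eta\mapsto\sum_i(p_iw)(\phi u_i(\eta))$.

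Adding one vector at a time, choose $W_0\subset W$ so that
$W_1=\sum_{a<t}\lambda^aW_0$ satisfies $t\le\dim W_1<2t$. Then
$W_2=W_1+\lambda^tW_1$ has dimension less than $4t$. Let $D$ be a column reduced
basis of the module of all relations. Its column degrees sum to at most
$\dim M\le t^2$, so the set $J$ of columns of degree at most $t$ has at least
$15t$ members. If $p$ is such a column and $a<t$, then $\lambda^ap$ lies in the
kernel of $\Phi$. Our forms therefore include those given by the subspace
$\Lambda=D\cdot W_1^J$ of $W_2^b$.

A tuple in $W_1^b$ killed by $D$ is the same as a homomorphism from the cokernel
of $D^{\top}$ to $M^*$ that sends the $b$ standard generators into $W_1$. This
cokernel has the invariant factors of a submodule of $M$. By Nakayama's lemma at
each eigenvalue, it is generated by $11t$ general $\Kb$-linear combinations of
the standard generators. So these tuples form a space of dimension at most
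$11t\dim W_1$, and
\[
\dim\Lambda\ge(15t-11t)\dim W_1\ge4t^2.
\]
The dual of $\phi$ embeds $W_2$ in $\Kb^N$, and $b\dim W_2\le T/2$.
Lemmas~\ref{lem:design} and~\ref{lem:tangent} complete the proof.
\end{proof}

Defects of small rank will be located by the next lemma. A \emph{product form}
of an $N\times N$ matrix is an explicit factorization into an $N\times\Ot(n)$ and
an $\Ot(n)\times N$ matrix.

\begin{lem}[Procedure \textsc{Recover}]\label{lem:recover}
Let $S$ be an $N\times N$ matrix of rank at most $2t$, given in product form.
Suppose that any row $yS$ and any column $Se_j$ can be calculated in one sweep.
Off thin sets, $O(t)$ sweeps yield index sets $I,J$ of size $\rank S$ with
$S_{I,J}$ nonsingular.
\end{lem}
\begin{proof}
For $i\le7t^2$, let $u_i$ be the columns of a seeded matrix, and let
$v_i=(1,i,\dots,i^{N-1})^{\top}$. Applying the two fast transforms to the factors
of $S$ gives all the \emph{test values} $u_i^{\top}Sv_i$ with $\Ot(n^2)$
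operations.

We perform Gaussian elimination on a residual $R$, initially $S$, which is kept as
$S$ minus explicit rank one matrices. While some $u_i^{\top}Rv_i$ is nonzero,
calculate $u_i^{\top}R$ and choose a position $j$ where it is nonzero. Calculate
$Re_j$ and choose $i'$ with $R_{i',j}\ne0$. Subtract
$(Re_j)R_{i',j}^{-1}(e_{i'}^{\top}R)$ from $R$, update the test values, and put
$i'$ in $I$ and $j$ in $J$. Each step takes $O(1)$ sweeps and lowers the rank by
one.

It remains to show that the final $R$ is zero. Its column and row spaces lie in
those of $S$. Parametrize all such matrices linearly as $R_z$, with $z\in\Kb^r$
and $r\le4t^2$. Let $\Phi(\theta,z)$ be the column of test values of $R_z$. If
$R_z\ne0$, then $R_zv_i\ne0$ for at least $6t^2$ indices $i$, since any $N$ of the
$v_i$ are independent. If also $\Phi=0$, the forms in Lemma~\ref{lem:tangent} are
spanned by the $\eta\mapsto u_i(\eta)^{\top}R_zv_i$. By Lemma~\ref{lem:design}
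they span a space of dimension at least $5t^2\ge t^2+r$. So this happens only on
a thin set.
\end{proof}

\section{Dilations for calculating matrix polynomials}
\label{sec:dil}

Lemma~\ref{lem:krylov} needs few generators, whereas $A$ may have many. We
reduce their number without changing the low powers of $A$.

\begin{defn}
Let $B$ have size $N$, let $16t\le k\le t^2$ and $d\ge1$, and assume
$N+kd\le t^2$. Take seeded matrices $V\in\K^{k\times N}$ and then
$U\in\K^{N\times k}$. The \emph{dilation} $B'$ of width $k$ and depth $d$ acts on
pairs $(x,\xi)$, with $x\in\K^N$ and $\xi\in\K^{k\times d}$, by
\begin{align*}
x&\mapsto Bx+U(\xi_{1,1},\dots,\xi_{k,1})^{\top},\\
\xi_{i,j}&\mapsto i\,\xi_{i,j}+\xi_{i,j+1}\quad(j<d),\qquad
\xi_{i,d}\mapsto i\,\xi_{i,d}+(Vx)_i.
\end{align*}
\end{defn}

\begin{lem}\label{lem:dilation}
\begin{enumerate}
\item[(a)] For $j\le d$, the leading $N\times N$ block of $B'^j$ is $B^j$, and
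$\tr B'^j=\tr B^j+d\sum_{i=1}^ki^j$.
\item[(b)] We always have $\nu_{\alpha,a}(B')\le\nu_{\alpha,a}(B)+k$.
\item[(c)] Off thin sets, for all $\alpha$ and $a$,
$\nu_{\alpha,a}(B)\le k$ implies $\nu_{\alpha,a}(B')\le k/2$.
\end{enumerate}
\end{lem}
\begin{proof}
In the graph of $B'$, a walk that leaves the $x$-coordinates needs at least $d+1$
steps to return. This gives (a).

Put $z_i=\xi_{i,1}$ and eliminate the other $\xi_{i,j}$. This shows that
$\lambda I-B'$ has the same nontrivial invariant factors as
\[
\Psi=\begin{pmatrix}\lambda I-B&-U\\-V&h\end{pmatrix},\qquad
h=\operatorname{diag}\bigl((\lambda-i)^d\bigr)_{i\le k}.
\]
Let $\mathcal R=\Kb[\lambda]/(\lambda-\alpha)^a$ and $\nu=\nu_{\alpha,a}(B')$.
``Reduction'' will mean reduction modulo $\lambda-\alpha$. By the Smith form, the
kernel of $\Psi$ over $\mathcal R$ contains a free module of rank $\nu$ whose basis
has independent reductions. The same holds for the left kernel. Likewise, the
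reduction $F$ of the kernel of $\lambda I-B$ over $\mathcal R$ has dimension
$\nu_{\alpha,a}(B)$.

On the free module, consider the map $(x,z)\mapsto z$, and let $r\le k$ be the
number of nonzero entries in its Smith form. Its image contains
$(\lambda-\alpha)^{a-1}Q$ for some $Q\subset\Kb^k$ of dimension $r$. The other
$\nu-r$ basis elements have $z=0$, hence $(\lambda I-B)x=0$ and $Vx=0$. Thus
\begin{equation}\label{eq:nu}
\nu-r\le\dim(F\cap\ker V),
\end{equation}
which gives (b).

For (c), at most $t^2$ pairs $(\alpha,a)$ have $F\ne0$. By
Lemma~\ref{lem:rect}(b), we may assume that the right side of \eqref{eq:nu} is at
most $k/8$ whenever $\dim F\le k$. Fix such a $V$, and suppose that
$\dim F\le k$ and $\nu>k/2$. Then $\dim Q>3k/8$. Let $(y,w)$ run through the left
kernel, with reductions $(y_0,w_0)$. If $y_0=0$, then $w_0h(\alpha)=0$, and
$h(\alpha)$ has corank at most one. So the rows $y_0$ span a space of dimension at
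least $\nu-1\ge k/8$.

Let $\Phi(\theta,\alpha)$ be the matrix of $\Psi$ as a $\Kb$-linear map of
$\mathcal R^{N+k}$, in the basis of powers of $\lambda-\alpha$, where
$U=U(\theta)$. Its left kernel contains the functional that multiplies by $(y,w)$
and takes the coefficient of $(\lambda-\alpha)^{a-1}$. Pairing this with a kernel
element having $z=(\lambda-\alpha)^{a-1}q$ gives the form
$\eta\mapsto-y_0U(\eta)q$. By Lemma~\ref{lem:rect}(a), these forms span a space of
dimension at least $2t^2$. Apply Lemma~\ref{lem:tangent} with $\alpha$ as the
auxiliary variable, for each $a\le t^2$.
\end{proof}

We now build a tower of dilations. Put
\[
k_l=16t\cdot8^l,\qquad d_l=\lfloor n/(8^lt)\rfloor\le t,
\]
and let $L$ be the least index with $d_L=0$. Set $B_0=A$. For $l<L$, obtain
$B_{l+1}$ from $B_l$ by successive dilations of depth $d_l$ and widths
$k_l,k_l/2,\dots,16t$. Here $k_l\le16n$, and the size grows by at most
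$2k_ld_l\le32n$. Since $L\le1+\log_8n$, all sizes are at most $t^2$. Multiplying
$B_l$ by a vector takes one product and $\Ot(t^2)$ operations.

\begin{prop}\label{prop:tower}
Off thin sets, $\deg\sigma_{g+1}(B_l)\le d_l$ for $0\le l\le L$.
\end{prop}
\begin{proof}
For $l=0$, use $\deg\sigma_{g+1}(A)\le n/g$. Next, the widths used before $B_l$
sum to less than $2k_l/7$. So $\nu_{\alpha,a}(A)\le k_l/2$ implies
$\nu_{\alpha,a}(B_l)\le k_l$ by Lemma~\ref{lem:dilation}(b), and then
$\nu_{\alpha,a}(B_{l+1})\le8t=g$ by repeated use of (c). Hence
$\sigma_{g+1}(B_{l+1})$ divides $\sigma_{k_l/2+1}(A)$, which has degree at most
$2n/k_l=n/(8^{l+1}t)$.
\end{proof}

The next procedure uses no seed. It is a block Wiedemann calculation followed by
an elimination modulo denominators, in the manner of \citet{sto15}.

\begin{prop}[Procedure \textsc{Decompose}]\label{prop:decomp}
Let $B=B_l$ have size $N$, and let $\deg s\le t$. Let $U\in\K^{N\times b}$ and
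$V\in\K^{b\times N}$, with $b=O(t)$, admit multiplication by a vector on either
side with $\Ot(t^2)$ operations. Assume that the modules $\cU$ and $\cV$ generated
by the columns of $U$ and the rows of $V$ are spanned by the columns of $B^aU$ and
the rows of $VB^a$, respectively, with $a<4t$.

In $O(t)$ sweeps one calculates the invariant factors $\tau_1,\tau_2,\dots$ of
$\cU/\{x\in\cU:\cV s(B)x=0\}$, and matrices $X$, $Y$, $s(B)X$, $Ys(B)$, such that
$X$ has columns in $\cU$, $Y$ has rows in $\cV$, and
\begin{equation}\label{eq:pair}
Ys(B)f(B)X=f(C)\qquad\text{for all }f\in\K[\lambda].
\end{equation}
Here $C$ is the direct sum of the companion matrices of the $\tau_i$. Afterwards,
multiplying $X$ or $Y$ by a vector on either side takes one sweep.
\end{prop}
\begin{proof}
Let $H=Vs(B)(\lambda I-B)^{-1}U$. For a polynomial column
$p=\sum_ap_a\lambda^a$ put $U[p]=\sum_aB^aUp_a$, and define $[q]V$ similarly for a
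row $q$. Then $[q]V\,s(B)\,U[p]$ is the coefficient of $\lambda^{-1}$ in $qHp$. By
hypothesis, (F2) applies with $e=4t$, and the required coefficients of $H$ take
$O(t)$ sweeps. Let $D$ and $D'$ be the column and row bases obtained. The cokernel
of $D$ is the quotient of $\cU$ in the statement, so $\deg\det D\le N$. By (F3), we
obtain $D'^{-1}$ and
\[
\begin{pmatrix}D&0\\-HD&I\end{pmatrix}^{-1}
=\begin{pmatrix}D^{-1}&0\\H&I\end{pmatrix}
\]
with $\Ot(t^4)$ operations.

\emph{Diagonalization.} Start with unit vectors $p_j$ and $q_i$, and apply
elementary operations over $\K[\lambda]$ to them. We store only the matrix
$(q_iHp_j)$ and the vectors $D^{-1}p_j$ and $q_iD'^{-1}$, all modulo polynomials.
The $j$-th column of the matrix has the same least common denominator as
$D^{-1}p_j$, and similarly for rows.

Let $\tau$ be the least common denominator of the block not yet eliminated. Let
$v,v'$ be two of its columns, or two of its entries. Call $v$ \emph{full} at an
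irreducible factor of $\tau$ if its denominator $\delta$ contains that factor as
often as $\tau$ does. Let $c$ be the largest divisor of $\tau$ coprime to
$\tau/\delta$; it is found by repeated squaring and a gcd. Then $v+cv'$ is full
wherever $v$ or $v'$ is full. So at most $b$ column operations and $b$ row
operations produce a pivot with denominator $\tau$. Every entry of the block is a
multiple of this pivot, and we clear its row and column. The step costs
$\Ot(b^2\deg\tau)$. The successive denominators are the $\tau_i$, so the total is
$\Ot(b^2N)=\Ot(t^4)$. After scaling $p_i$ by a unit modulo $\tau_i$, we have
$q_iHp_{i'}\equiv\delta_{ii'}/\tau_i$ modulo polynomials.

\emph{Construction of $X$ and $Y$.} For $0\le jt<\deg\tau_i$, let $p_{i,j}$ be $D$
times the strictly proper part of $\lambda^{jt}D^{-1}p_i$. This is a polynomial
vector of degree less than $4t$, congruent to $\lambda^{jt}p_i$ modulo $D$. There
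are $O(t)$ pairs $(i,j)$. After expanding the $D^{-1}p_i$ at infinity, each
$p_{i,j}$ costs $\Ot(t^3)$ operations. Define $q_{i,j}$ symmetrically, and put
\begin{equation}\label{eq:giant}
x_{i,j}=U[p_{i,j}],\qquad y_{i,j}=[q_{i,j}]V.
\end{equation}
Let $X$ have the columns $B^ax_{i,j}$, and $Y_0$ the rows $y_{i,j}B^a$, for $a<t$
and $jt+a<\deg\tau_i$. These matrices, together with $s(B)X$ and $Y_0s(B)$, take
$O(1)$ sweeps per pair $(i,j)$.

The matrix $Y_0s(B)f(B)X$ is block diagonal. The $(a,a')$ entry of its $i$-th block
is the coefficient of $\lambda^{-1}$ in $f\lambda^{a+a'}/\tau_i$. Thus it equals
$\Gamma f(C)$, where $\Gamma$ has triangular Hankel blocks with unit antidiagonal.
Put $Y=\Gamma^{-1}Y_0$; applying $\Gamma^{-1}$ takes one polynomial multiplication
per block. This proves \eqref{eq:pair}.

Finally, $X$ is the composition of two maps. The first multiplies the $b\times O(t)$
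polynomial matrix $(p_{i,j})$ by a vector of degree less than $t$. The second is
$[U,BU,\dots,B^{5t-1}U]$. Each of them, and its transpose, is applied in one sweep.
The same holds for $Y$.
\end{proof}

Algorithm~\ref{alg:level} is executed for $l=L,L-1,\dots,0$, in this order.

\begin{algorithm}[h]
\caption{Calculating the representation at level $l$}\label{alg:level}
\begin{algorithmic}[1]
\Input{$B=B_l$, and the outputs of the levels above $l$;}
\Output{$s_l,X_l,Y_l,C_l$;}
\State take seeded $U$ with $16t$ columns, then seeded $V$ with $16t$ rows;
\State run $\textsc{Decompose}(B,U,V,1)$ and set $s\gets\tau_{g+1}$;\label{l:s}
\State $(X,Y,C)\gets\textsc{Decompose}(B,U,V,s)$;\label{l:first}
\State $(I,J)\gets\textsc{Recover}\bigl(s(B)-s(B)XYs(B)\bigr)$;\label{l:rec}
\State append $e_j$ $(j\in J)$ to $U$ and $e_i^{\top}$ $(i\in I)$ to $V$;
\State $(X,Y,C)\gets\textsc{Decompose}(B,U,V,s)$;\label{l:last}
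\State \Return $s,X,Y,C$.
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:level}
Off thin sets, Algorithm~\ref{alg:level} takes $O(t)$ sweeps at each level, and the
following hold.
\begin{enumerate}
\item[(a)] The polynomial $s_l$ divides $\sigma_{g+1}(B_l)$, the matrix $C_l$ is
similar to the restriction of $B_l$ to the image of $s_l(B_l)$, and for all $f$
\begin{equation}\label{eq:rep}
s_l(B_l)f(B_l)=s_l(B_l)X_l\;f(C_l)\;Y_ls_l(B_l).
\end{equation}
\item[(b)] For any polynomials $f_1,f_2,\dots$ of degree at most $t^2$, the matrix
with columns $f_j(B_l)e_j$ is obtained in product form with $\Ot(n^2)$ operations.
\end{enumerate}
\end{prop}
\begin{proof}
We use descending induction on $l$. For any module, choose a decomposition into
cyclic summands according to the invariant factors, and call the sum of the first
$11t$ of them its \emph{top part}. Apply Lemma~\ref{lem:krylov} three times: to $U$
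and the top part of the column module, to $V$ and the top part of the row module,
and to $V$ and the top part of $\cU^*$. The last is legitimate because $\cU$ is
fixed before $V$ and restriction maps the rows onto $\cU^*$.

Put $s^*=\sigma_{11t}(B)$. It has degree at most $d_l\le t$ by
Proposition~\ref{prop:tower}, and it kills the summands outside the top part. Let
$\cU_a$ be spanned by the columns of $U,\dots,B^{a-1}U$. Then $s^*(B)\cU_{2t}$ has
codimension less than $t$ in the image of $s^*(B)$. The chain $s^*(B)\cU_a$ is
constant from its first repetition on, so the columns of $s^*(B)B^{3t}U$ lie in
$s^*(B)\cU_{3t}$. Since $s^*$ is monic, $\cU_{4t}=\cU$. This argument also applies
to $V$, and it remains valid when $U$ and $V$ are enlarged. So every call of
\textsc{Decompose} meets its hypothesis.

The module $M'$ treated in line~\ref{l:s} is dual to the image of $\cV$ in $\cU^*$.
The first and third applications of Lemma~\ref{lem:krylov} give
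\[
\min\{\nu_{\alpha,a}(B),11t\}-2t\le\nu_{\alpha,a}(M')\le\nu_{\alpha,a}(B).
\]
As $9t\ge g+1$, it follows that $s^*\mid s\mid\sigma_{g+1}(B)$. In particular
$\deg s\le d_l$. Moreover, $s(B)\cU$ and $\cV s(B)$ have codimension less than $t$ in
the column and row spaces of $s(B)$.

The size $\rho$ of $C$ in line~\ref{l:first} is the rank of the pairing $ys(B)x$ on
$\cV\times\cU$. Hence $\rho>\rank s(B)-2t$. Since $Ys(B)X=I_\rho$, the matrix
$S=s(B)-s(B)XYs(B)$ is a Schur complement, of rank $\rank s(B)-\rho<2t$. Its rows and
columns take one sweep each. It is also available in product form. Indeed, if $l=L$
then $s=1$. If $l<L$, then $s(B)$ is the leading block of $s(B_{l+1})$ by
Lemma~\ref{lem:dilation}(a), and (b) applies at level $l+1$. So
Lemma~\ref{lem:recover} applies in line~\ref{l:rec}.

Adjoin the columns $e_j$ $(j\in J)$ to $X$ and the rows $e_i^{\top}$ $(i\in I)$ to
$Y$. The resulting pairing matrix has the nonsingular Schur complement $S_{I,J}$, so
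its rank is $\rank s(B)$. Thus in line~\ref{l:last} we have $\rho=\rank s(B)$, and the
new matrices satisfy $s(B)=s(B)XYs(B)$. Using this identity twice, we get
\[
s(B)f(B)=s(B)XYf(B)s(B)=s(B)X\,\bigl(Yf(B)s(B)X\bigr)\,Ys(B),
\]
which is \eqref{eq:rep} by \eqref{eq:pair}. Also, the columns of $s(B)X$ form a basis
of the image of $s(B)$, and $Bs(B)X=s(B)XC$. This proves (a).

For (b), write $f_j=q_js+r_j$ with $\deg r_j<\deg s$. By \eqref{eq:rep},
\begin{equation}\label{eq:col}
f_j(B)e_j=s(B)X\cdot q_j(C)Ys(B)e_j+r_j(B)e_j.
\end{equation}
Each vector $q_j(C)Ys(B)e_j$ costs $\Ot(t^2)$ operations, by arithmetic modulo
$\tau_1,\tau_2,\dots$ in turn. The last term is zero if $l=L$. Otherwise it is the
leading part of $r_j(B_{l+1})e_j$, and induction applies. The inner dimensions add up
to at most $(L+1)t^2$.
\end{proof}

\section{Efficient calculation of unit minimal annihilating polynomials}
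\label{sec:unit}

Write $s,X,Y,C$ for the output at level $0$. For a row $y$, put
$\widetilde y=y-ys(A)XY$. It is calculated in one sweep, it differs from $y$ by a
combination of the rows of $Y$, and $\widetilde y\,s(A)=0$ by \eqref{eq:rep}.

\begin{algorithm}[h]
\caption{Calculating the unit minimal annihilating polynomials}\label{alg:unit}
\begin{algorithmic}[1]
\Input{$A$, and the outputs of Algorithm~\ref{alg:level};}
\Output{$\pi_{A,1},\dots,\pi_{A,n}$;}
\State let $\cW$ be generated by the rows of $Y$ and of a seeded $2t\times n$
matrix $V'$;
\State calculate all $\pi_j^{\cW}$, and let $E$ denote the matrix with columns
$\pi_j^{\cW}(A)e_j$;
\State use \textsc{Recover} to find a basis of the column space of $E$;
\State calculate a basis of the submodule $Z$ generated by these columns;
\State choose a set $I$ of $\dim Z$ coordinates on which $Z$ projects injectively;
\State let $\cW'$ be generated by $\cW$ and the rows $e_i^{\top}$ $(i\in I)$;
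\State \Return $\pi_1^{\cW'},\dots,\pi_n^{\cW'}$.
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:unit}
Off thin sets, Algorithm~\ref{alg:unit} outputs $\pi_{A,1},\dots,\pi_{A,n}$ in $O(t)$
sweeps.
\end{prop}
\begin{proof}
The polynomial $\pi_j^{\cW'}$ is a multiple of $\pi_j^{\cW}$, so
$\pi_j^{\cW'}(A)e_j$ lies in $Z$. Its coordinates in $I$ vanish, so it is zero. Since
$\pi_j^{\cW'}$ divides $\pi_{A,j}$, the two are equal.

We next show that $\dim Z<t$. We have $\cW Z=0$. Hence $Ys(A)Z=0$, and $s(A)Z=0$ by
\eqref{eq:rep}. Therefore $\pi_j^{\cW}=\pi_{A,j}/h$ for a monic divisor $h$ of $s$, of
which there are at most $2^t$. So $Z$ is spanned by some of the vectors
$A^a(\pi_{A,j}/h)(A)e_j$ with $a<t$. These come from a set of at most $nt2^t$ vectors
that does not depend on $V'$. If $\dim Z\ge t$, then $V'$ kills a $t$-dimensional space
$W$ spanned by members of this set. For each $W$, Lemma~\ref{lem:design} with
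$\Lambda=W^{2t}$ shows that this confines the block to a linear space of codimension
at least $t^2$. There are $2^{O(t^2)}$ choices of $W$, so the union is thin.

It remains to bound the cost. Consider the rows $y_{i,j}$ of \eqref{eq:giant} in the
last call of \textsc{Decompose}. By construction, $y_{i,0}\tau_i(A)$ and
$y_{i,j+1}-y_{i,j}A^t$ annihilate $s(A)\cU$, which is the whole image of $s(A)$. Thus
$\cW$ has the following $O(t)$ generators: the $y_{i,0}$, killed by $\tau_is$; the
differences $y_{i,j+1}-y_{i,j}A^t$, killed by $s$; and the $\widetilde v$ for the rows
$v$ of $V'$, killed by $s$. The total degree is $O(t^2)$, so
Proposition~\ref{prop:pseudo} applies. For $\cW'$, add the rows $\widetilde y$ with
$y=e_i^{\top}$, $i\in I$.

The matrix $E$ has rank less than $t$, and a product form by
Proposition~\ref{prop:level}(b). A column of $E$ takes one sweep by \eqref{eq:col}.
Since $YE=0$, we have
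\[
yEe_j=\widetilde y\,Ee_j=\widetilde y\,(\pi_j^{\cW}\bmod s)(A)e_j.
\]
The whole row $yE$ is therefore obtained from the $\widetilde yA^a$, $a<t$, in one
sweep, once the remainders have been calculated. So Lemma~\ref{lem:recover} applies.
Finally, $Z$ and $I$ are found with $O(t)$ products and $O(t^2n)$ operations of
Gaussian elimination.
\end{proof}

\begin{prop}\label{prop:char}
From the outputs of Algorithm~\ref{alg:level}, the polynomial $\chi_A$ is calculated
with $\Ot(n^2)$ operations, and any entry of $(\lambda I-A)^{-1}$ with $\Ot(n)$
operations.
\end{prop}
\begin{proof}
We descend from level $L$, where $s_L=1$. We have $\chi_{B_l}=\chi_{C_l}\psi$, where
$\psi$ is the characteristic polynomial on the cokernel of $s_l(B_l)$. Every root of
$\psi$ is a root of $s_l$. Hence
\[
s_l\,\psi'/\psi=s_l\sum_{j\ge0}(\tr B_l^j-\tr C_l^j)\lambda^{-j-1}
\]
is a polynomial, determined by the terms with $j<\deg s_l\le d_l$. These terms are
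known from $\chi_{B_{l+1}}$ by Lemma~\ref{lem:dilation}(a). We obtain all power sums
of the roots of $\psi$, and then $\psi$ by Newton's identities.

Similarly, let $\varphi_l$ be the $(i,j)$ entry of $(\lambda I-B_l)^{-1}$. The
polynomial part of $s_l\varphi_l$ depends only on the first $\deg s_l$ terms of
$\varphi_l$ at infinity, which are those of $\varphi_{l+1}$. By \eqref{eq:rep}, its
strictly proper part is
\[
e_i^{\top}s_l(B_l)X_l\,(\lambda I-C_l)^{-1}\,Y_ls_l(B_l)e_j.
\]
This is a sum of fractions with denominators $\tau_1,\tau_2,\dots$, and it is
calculated with $\Ot(t^2)$ operations.
\end{proof}

\begin{prop}\label{prop:rank}
Off thin sets, $\rank A$ is calculated in $O(t\log n)$ sweeps.
\end{prop}
\begin{proof}
In this proof all parameters are chosen with $5n$ in place of $n$. For a matrix $B$,
with seeded $V$ and then $U$ of width $k$, $16t\le k\le t^2$, put
\[
B^+=\begin{pmatrix}I\\V\end{pmatrix}B\begin{pmatrix}I&U\end{pmatrix}.
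\]
It has the rank of $B$. If $B=PQ$ is a rank factorization, then $B$ and $B^+$ act on
their images as $QP$ and $Q(I+UV)P$.

Suppose that $\dim\ker(QP-\alpha I)\le k$ for all $\alpha$. We claim that, off thin
sets, $\Phi=Q(I+UV)P-\alpha I$ has nullity at most $k/2$ for all $\alpha$. By
Lemma~\ref{lem:rect}(b), we may assume that $\ker V$ meets each space
$P\ker(QP-\alpha I)$ in dimension at most $k/8$. If $\Phi x=0$ and $VPx=0$, then $Px$
lies in this intersection. So nullity above $k/2$ implies $\dim VP\ker\Phi>3k/8$.
Also, the rows $yQ$ with $y\Phi=0$ then span a space of dimension above $k/2$. The
forms of Lemma~\ref{lem:tangent} are $yQ\,U(\eta)\,VPx$, and
Lemma~\ref{lem:rect}(a) proves the claim.

Start from $A$ and the least power of two $k\ge n$, and apply this construction with
widths $k,k/2,\dots$ as long as they are at least $16t$. Padding with zeros, we obtain
a matrix $B$ of size $5n$ and rank $\rank A$ whose image has at most $g$ generators.
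Hence $\sigma_{g+1}(B)\mid\lambda$. Build the tower over $B$ and run
Algorithm~\ref{alg:level}. If $s_0=\lambda$, the rank is the size of $C_0$. If $s_0=1$,
then $C_0$ is similar to $B$, and the nullity is the number of $\tau_i$ divisible by
$\lambda$.
\end{proof}

We combine these calculations into one algorithm. It reads a seed of $O(\log^2n)$
blocks, with $\ell=O(n\log^3n)$ entries in all. It is stopped if it exceeds the cost
bounds proved above or attempts a division by zero. A run \emph{succeeds} if it is not
stopped, if the returned $\pi_{A,j}$, $\chi_A$ and rank are correct, and if
$\deg s_l\le d_l$ and \eqref{eq:rep} hold for the stored matrices at each level of the
tower over $A$. We have shown that runs succeed off thin sets.

\begin{thm}\label{thm:random}
Let $\K$ have characteristic zero, and let $A\in\K^{n\times n}$ be accessible through
products with column and row vectors. The algorithm uses $O(n\log^2n)$ products and
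$\Ot(n^2)$ further operations. There is an absolute constant $c$ such that, if the
entries of the seed are independent and uniform in $\{1,\dots,n^c\}$, then with
probability at least $1-n^{-n}$ it returns all $\pi_{A,j}$, $\pi_A$, $\chi_A$, $\det A$
and $\rank A$, together with data from which any entry of $(\lambda I-A)^{-1}$ is
obtained with $\Ot(n)$ operations.
\end{thm}
\begin{proof}
There are $O(t\log n)$ sweeps in total. Given the earlier blocks, a block falls in its
thin set with probability at most $n^{O(t^2)}n^{-ct^2}$ by (F4). Sum this over the
blocks.
\end{proof}

\section{Deterministic calculation}
\label{sec:det}

A \emph{linear straight-line program} for $A$ calculates $Av$ from the coordinates of
$v$. Each step forms a linear combination of two earlier values, with coefficients in
$\K$. A matrix with $m$ nonzero entries has such a program of $m$ steps. By
transposition, a program of $m$ steps also gives products with row vectors in $O(n+m)$
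operations \citep{bcs}. We can now state our main result.

\begin{thm}\label{thm:main}
There is a deterministic algorithm with the following property. Let $\K$ have
characteristic zero, and let $A\in\K^{n\times n}$ be given by $m$ nonzero entries or by
a linear straight-line program of $m$ steps. With $\Ot((n+m)^2)$ arithmetic operations
in $\K$, counted at unit cost, the algorithm calculates
\[
\pi_{A,1},\dots,\pi_{A,n},\qquad\pi_A,\qquad\chi_A,\qquad\det A,\qquad\rank A.
\]
Afterwards, any entry of $(\lambda I-A)^{-1}$ is obtained with $\Ot(n+m)$ operations.
\end{thm}
\begin{proof}
Padding $A$ with zeros, we may assume $m\le n$; the outputs for the original matrix are
read off at once. The coefficients of the program generate a field that embeds in $\C$,
so we may assume $\K=\C$. Fix one of the finitely many shapes of program, and regard its
coefficients as a point $a\in\C^{2m}$. Let $\mathcal F\subset\C^{2m}\times\C^\ell$ be
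the set of pairs $(a,\text{seed})$ for which the run fails. Let $\mathcal B\subset\C^\ell$
be its projection. We construct an integer seed outside $\mathcal B$, using only bounds
that do not depend on the shape.

\emph{Description of $\mathcal F$.} For each of the finitely many branches of the
calculation, introduce a variable for each input, each entry of $A$ and each calculated
value. This makes $k=\Ot(n^2)$ variables, and the branch is described by equations and
inequations of degree at most two. Success is a Boolean combination of integer polynomial
equations in these variables, of degree and coefficient bit size $n^{O(1)}$. Indeed, the
rank and the minimality of $\pi_{A,j}$ are expressed by minors, and it suffices to check
\eqref{eq:rep} for $f=\lambda^i$, $i<2t^2$. So $\mathcal F$ is a finite union of
projections of sets in $\C^k$, each defined by equations and inequations of this size. In
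particular it is constructible.

\emph{Dimension.} For fixed $a$, the failing seeds have codimension at least $t^2$.
Suppose not. By the theorem on dimensions of fibres, the first blocks over which the
failing set still has codimension less than $t^2$ form a set of codimension less than
$t^2$. We can pick one of them outside its thin set. Continuing with the later blocks
gives a failing seed that avoids all the thin sets, a contradiction. Hence
\[
\dim\mathcal B\le\ell-t^2+2m\le\ell-n.
\]

\emph{Degree.} The closure of each of the above sets in $\C^k$ is a union of components
of the zero set of its equations. By (F4), $\mathcal B$ is therefore covered by finitely
many irreducible varieties of dimension at most $\ell-n$ and degree at most
$\delta=2^{\Ot(n^2)}$. Consider one of them, of dimension $r$. By the bound of
\citet{cha}, the polynomials of degree at most $e$ restrict on it to a space of dimension
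at most $\delta\binom{e+r}{r}$. For $e\ge\ell$ we have
\[
\binom{e+\ell}{\ell}\Big/\binom{e+r}{r}>(e/\ell)^{\ell-r}\ge(e/\ell)^n.
\]
So the variety lies in a hypersurface of degree at most
$e=\lceil\ell\delta^{1/n}\rceil=2^{\Ot(n)}$. Choose $v=\Ot(n)$ with $2^v>e$, and put
\[
\gamma(u)=\bigl(u,\ u^{2^v},\ u^{2^{2v}},\ \dots,\ u^{2^{(\ell-1)v}}\bigr).
\]
Distinct monomials of degree at most $e$ become distinct powers of $u$ on this curve.
Thus $\gamma(u)\in\mathcal B$ for only finitely many $u$.

\emph{Size of the exceptions.} The point $\gamma(u)$ is calculated from $u$ with at most
$\ell v=\Ot(n^2)$ squarings. Add variables for these, and separate real and imaginary
parts. The real $u$ with $\gamma(u)\in\mathcal B$ are then defined by an existential
formula with one free variable and $k'=\Ot(n^2)$ bound variables. Its polynomials have
degree at most $\Delta$ and bit size at most $\beta$, both $n^{O(1)}$. Such a formula is
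equivalent to a quantifier-free one whose integer polynomials have bit size
$\beta\Delta^{O(k')}$ \citep[Theorem~14.16]{bpr}. The set defined is finite, so each of
its elements is a root of a nonzero polynomial of that bit size. Hence all elements have
absolute value less than $2^{2^w}$, for some $w=\Ot(n^2)$.

We may take $v$ and $w$ to be $n$ and $n^2$ times fixed powers of $\lceil\log_2(2n)\rceil$.
The algorithm calculates $u=2^{2^w}$ by $w$ squarings, and then runs the algorithm of
Theorem~\ref{thm:random} with the seed $\gamma(u)$. This run succeeds for every input, and
each of its products costs $O(n)$ operations.
\end{proof}

\begin{rem}
For $m=\Ot(n)$ the bound is optimal up to logarithmic factors, when the polynomials are
output by their coefficients. An upper bidiagonal matrix with diagonal $a_1,\dots,a_n$ and
ones above it has $\pi_{A,j}=\prod_{i\le j}(\lambda-a_i)$. So the output can consist of
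$n(n+1)/2$ distinct nonconstant functions of the input.
\end{rem}

\section{Concluding remarks}

For matrices with $\Ot(n)$ nonzero entries in characteristic zero, all unit minimal
annihilating polynomials can be calculated with certainty in about the number of operations
that Wiedemann's method needs to guess one minimal polynomial. The same holds for the
characteristic polynomial, the determinant and the rank. The probable answer of a block
Krylov calculation is wrong only by a small defect, and the tower of dilations makes it
affordable to find that defect.

The result has limits. The deterministic seed consists of huge integers, and we do not know
an explicit seed of small ones. The algorithm stores $\Ot(n^2)$ field elements and uses more
than $O(n)$ products, so it does not meet the exact resource bounds in the problem of
\citet{kal}. For $m$ much larger than $n$, its cost exceeds Wiedemann's $\Ot(nm)$. Finally, we
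do not obtain the full Frobenius form, because the cokernel of $s_0(A)$ is described only
through its characteristic polynomial.

\end{document}
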